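# Covering Maximum-Weight Matchings of Random Subgraphs: A Nearly Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Vondrák proved that the minimum spanning tree of a random subgraph lies, with high probability, in a fixed set of nearly linear size, and extended this to every matroid. We show that their theorem fails for bipartite matching, the intersection of two partition matroids, and we determine by how much.

Let each vertex, or each edge, of a simple weighted graph on $n$ vertices survive independently with a constant probability $0<p<1$. We ask for a fixed set $Q$ containing all but $t$ edges of the maximum-weight matching of the surviving graph. For $\sqrt n\le t\le c_0n$, where $c_0>0$ is a small constant, we construct bipartite graphs in which even a constant probability of success requires $|Q|=\Omega(n^{5/2}/t)$. Thus exact covering requires $\Omega(n^2)$ edges, and missing at most $c_0n$ edges still requires $\Omega(n^{3/2})$. The trade-off is optimal up to a polylogarithmic factor: in every simple graph, with any weights and consistent tie-breaking, $O(n^{5/2}\log^{7/2}n\,/\,t)$ edges suffice with high probability.

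## 1 Introduction

Many optimization problems are solved again and again on changing parts of one network. A dispatcher assigns the drivers who are on duty to the jobs that have come in, and the value of each possible assignment is known long before either list is. It is then natural to select a short list of candidate edges once, solve each instance on that list, and add by pricing whatever is missing. How long must the list be?

For spanning trees, Goemans and Vondrák [7] gave a strong answer. If vertices or edges survive independently with constant probability, some set of $O(n\log n)$ edges contains the minimum spanning forest with high probability. The same holds for the minimum-weight basis of a random subset of any matroid of rank $n$. They present this as a justification of candidate lists for spanning trees, and the example of the practice that they cite is weighted matching [1]. Their proof does not apply to matchings, because it needs an optimal edge to stay optimal when other parts of the graph are deleted. This already fails on a path with weights $2,3,2$. Here we ask how much of the conclusion remains true.

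Formally, let $G=(V,E)$ be a simple graph on $n$ vertices with real edge weights $w$. In the *vertex case*, each vertex is *present* independently with probability $p$, and all edges are *open*. In the *edge case*, all vertices are present, and each edge is open independently with probability $p$. We write $\pi$ for the probability that an edge is open, so $\pi=1$ or $\pi=p$. For an outcome $\omega$, the graph $G_\omega$ consists of the present vertices and the open edges between them, and $M$ is its maximum-weight matching.

We assume that different matchings of $G$ have different weights. A small perturbation achieves this and only selects one of the optimal matchings in each subgraph. We seek a small set $Q\subseteq E$ such that $|M\setminus Q|\le t$ with high probability. The question of [7] corresponds to $t=0$. In general, $t$ bounds the number of optimal edges that pricing must supply.

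**Overview of results.** Our main result is a lower bound. For constant $p$ and $\sqrt n\le t\le c_0n$, there is a weighted bipartite graph which, in both cases, requires
$$|Q|=\Omega(n^{5/2}/t)$$
for any constant probability of success (Theorem 4.1). In particular, the matroid theorem of [7] does not extend to two matroids, even if a small constant fraction of the solution may be left uncovered.

The factor $\sqrt n$ in the example comes from two ordered lists that are matched in order. Random failures shift one list against the other by about $\sqrt n$ places. One might expect that better weights could amplify this effect, since a single failure can change every edge of a matching. We prove that they cannot, apart from logarithmic factors. Every weighted graph, bipartite or not, has a set of
$$O(\pi^{-1}n^{5/2}\log^{7/2}n\,/\,t)$$
edges that misses at most $t$ edges of $M$ with probability $1-n^{-c}$, for any fixed $c$ (Theorem 2.1). For constant $p$, the worst-case size of $Q$ is therefore $\Theta(n^2)$ when $t\le\sqrt n$, and then decreases to $n^{3/2+o(1)}$ at $t=c_0n$. Sampling achieves the upper bound in expectation (Theorem 3.1).

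As in [7], the upper bound follows from a count of likely edges. We show that at most $n^{5/4+o(1)}/\sqrt{\pi\delta}$ edges belong to $M$ with probability at least $\delta$ (Lemma 2.6). If there were more, they would contain an expander $H$ of large degree. We offer the vertices of $H$ a price for staying unmatched. For suitable prices, the set of vertices that accept is evenly spread over $H$, with error about $\sqrt n$. This set can then be matched perfectly inside $H$ at so little cost that $M$ cannot always be optimal.

**Literature discussion.** Sorkin, Steger and Zenklusen [12] proved the conjecture of [7] on spanning trees under a bounded number of vertex deletions. Vondrák [13] studied sparse sets containing approximate solutions of problems that depend on the shortest-path metric. Dughmi, Kalayci and Patel [6] gave approximate sparsifiers for matroids, their intersections and matchings.

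The closest work on matchings concerns the *stochastic matching* problem, where $Q$ need only contain some matching of nearly optimal expected weight. In the edge case, bounded degree suffices for a $(1-\varepsilon)$-approximation [3]. Degree $O_\varepsilon(1/p)$ was obtained recently by Behnezhad [2] for unweighted graphs and by Derakhshan, Ghasemi and Yu [5] for weighted graphs. These results do not locate the edges of the optimum, and our lower bound shows that doing so costs polynomially more. We know of no earlier subquadratic upper bound for our problem, even when $t$ is a small constant times $n$.

Randomly perturbed vertex prices, their calibration by a potential function, and the stability of the resulting vertex set all appear in [2, Section 3]. Lemmas 2.2 and 2.3 are versions of those arguments with edge weights and a balance constraint. What is new is their use to contradict exact optimality, where no loss of weight can be afforded. Lemma 2.1 is the standard extraction of an expander (see [8]), and Lemma 2.5 uses the fingerprint method of Kleitman and Winston [9] and Sapozhenko [11].

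## 2 The upper bound for arbitrary graphs

Fix $c>0$, and let $n$ be sufficiently large in terms of $c$. Here $p$ may depend on $n$. Put
$$\gamma=\frac1{128\log_2n},\qquad h=3\sqrt{50(c+5)\,n\ln n},\qquad K=\frac{256\,n^2h}{\pi\gamma^3}.$$
Thus $K=O(\pi^{-1}n^{5/2}\log^{7/2}n)$.

The symbols $\Pr$ and $\mathbf E$ refer to the original distribution of $\omega$. To obtain a high-probability statement, we also consider other distributions. Call $\nu$ *admissible* if $\nu(\omega)\le n^c\Pr(\omega)$ for all $\omega$.

For a vertex set $Z$ in a graph, $\operatorname{vol}Z$ is the sum of its degrees, $\overline Z$ is its complement, and $\partial Z$ is the set of edges leaving it.

**LEMMA 2.1.** *Let $d>0$. A graph with $n$ vertices and at least $4dn$ edges has a nonempty bipartite subgraph $H$ of minimum degree at least $d$ in which every vertex set $Z$ satisfies*
$$|\partial Z|\ge16\gamma\min(\operatorname{vol}Z,\operatorname{vol}\overline Z).$$

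*Proof.* Start with a bipartite subgraph with $m\ge2dn$ edges, and repeat the following two operations while either is possible. If a vertex has degree less than $d$, delete it. If the inequality fails within some component, let $Z$ be the side of smaller volume, delete $\partial Z$, and charge $16\gamma$ to each edge-end in $Z$.

The first operation removes fewer than $dn\le m/2$ edges in total. Whenever an edge-end is charged, the volume of its component at least halves, so it is charged at most $2\log_2n$ times. The second operation therefore removes at most $2m\cdot16\gamma\cdot2\log_2n=m/2$ edges. Some edge remains, and we take its component. ∎

Fix an admissible $\nu$ and $0<\delta\le1$. Define
$$E_\delta=\{e:\nu[e\in M]\ge\delta\},\qquad d=\sqrt{\frac{16h}{\pi\gamma^3\delta}},\qquad \eta=\frac{\gamma\delta}8 .$$
Until the end of the proof of Lemma 2.6, suppose for a contradiction that $|E_\delta|\ge4dn=\sqrt{K/\delta}$. Let $H\subseteq E_\delta$ be given by Lemma 2.1, with sides $A$ and $B$. Degrees, volumes and boundaries will refer to $H$. We have $d\le n$, and $\delta d\le1$ because $M$ is a matching. Hence
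$$\pi\gamma^2\eta d^2=2h,\qquad \pi\gamma d\ge h,\qquad \delta\ge n^{-2}.\tag{1}$$

Let $\kappa>0$ be the smallest difference between the weights of two distinct matchings of $G$. For $v\in V(H)$, let $\xi_v$ be uniform in $[-\kappa/(4n),\kappa/(4n)]$. Under both $\Pr$ and $\nu$, these variables are independent of each other and of $\omega$.

A *configuration* is a pair $(J,U)$, where $J$ is a matching of $G_\omega$ and $U\subseteq V(H)$ is a set of present vertices, not covered by $J$, with
$$|U\cap A|=|U\cap B|.$$
Given prices $\lambda\in\mathbf R^{V(H)}$, its *value* is
$$w(J)+\sum_{v\in U}(\lambda_v+\xi_v).$$
We regard a configuration as a matching in a larger graph, in which a pendant edge at $v$ represents membership in $U$. Ties in value are broken by a secondary weight that gives the $i$-th edge of this graph the weight $2^{-i}$. From now on, $(J,U)$ denotes the unique best configuration.

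**LEMMA 2.2.** *Fix $\lambda$. If two inputs $(\omega,\xi)$ differ only in the presence of one vertex $v$, in $\xi_v$, and in the states of edges at $v$, then the resulting sets satisfy $|U\triangle U'|\le10$.*

*Proof.* The symmetric difference of the two configurations consists of alternating paths and cycles, each with at most two of the added pendant edges. Define the *charge* of a component as the change in $|U\cap A|-|U\cap B|$ caused by switching the first configuration along it. The charges are integers in $[-2,2]$, and they sum to zero.

Consider the components avoiding $v$. No nonempty collection of them has total charge zero. Otherwise we could switch both configurations along this collection. Both would remain feasible, and the sums of their values and of their secondary weights would be unchanged, contradicting unique optimality.

The total charge of these components lies in $[-2,2]$. Order them by choosing a charge of sign opposite to the current sum, or any charge if that sum is zero, for as long as both signs remain. After that the sum moves monotonically to its final value. All partial sums, including the initial zero, lie in $[-2,2]$, and they are distinct. So at most four components avoid $v$, and there are at most five in total. ∎

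**LEMMA 2.3.** *There are prices $\lambda$ such that*
$$\sum_{v\in V(H)}\big|\nu[v\in U]-\eta\deg v\big|\le\eta .$$

*Proof.* Let $\Phi(\lambda)$ be the $\nu$-expectation of the best value, minus $\eta\sum_v\lambda_v\deg v$. For each $\lambda$, configurations with different vertex sets almost surely have different values. The best value is Lipschitz in $\lambda$, so dominated convergence gives
$$\frac{\partial\Phi}{\partial\lambda_v}=\nu[v\in U]-\eta\deg v .$$

To bound $\Phi$ from below, start from $M$ and replace each $e\in M\cap H$ by its two endpoints with probability $\eta/\nu[e\in M]$, independently of $\xi$. This gives a configuration whose vertex set contains $v$ with probability $\eta\deg v$. Hence $\Phi(\lambda)\ge\mathbf E_\nu[w(M)]-\eta\, w(H)$ for all $\lambda$.

It follows that $\Phi(\lambda)+\frac\eta n\sqrt{1+\|\lambda\|_2^2}$ attains its minimum. At that point every partial derivative of $\Phi$ has absolute value at most $\eta/n$. ∎

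Fix these prices. Call $Z\subseteq V(H)$ *$k$-typical* if
$$\big||U\cap Z|-\eta\operatorname{vol}Z\big|\le kh .$$

**LEMMA 2.4.** *Let $F$ be a fixed set of $k\ge1$ vertices, and let $Z\subseteq V(H)$ be determined by the states of the edges at $F$. Then*
$$\Pr[Z\text{ is not }k\text{-typical}]\le2n^{-(c+5)k}.$$

*Proof.* First let $Z$ be fixed. McDiarmid's inequality [10] states that a function of $n$ independent variables, each of which can change it by at most $a$, deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(a^2n))$. Group the randomness by vertices, assigning each edge to one of its endpoints. By Lemma 2.2,
$$\Pr\Big[\big||U\cap Z|-\mathbf E|U\cap Z|\big|\ge kh/3\Big]\le2n^{-(c+5)k}.$$

For $k=1$, this event has $\nu$-probability at most $2n^{-5}$. So the means of $|U\cap Z|$ under $\Pr$ and $\nu$ differ by at most $h/3+1$. By Lemma 2.3, $\mathbf E|U\cap Z|$ is within $h/3+2$ of $\eta\operatorname{vol}Z$. Thus $|U\cap Z|$ is within $k(h-10)$ of $\eta\operatorname{vol}Z$, except with probability $2n^{-(c+5)k}$.

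For random $Z$, resample the edges at $F$, and let $U'$ be the resulting set. Under $\Pr$, it is independent of $Z$ and distributed as $U$, so the last estimate applies to $|U'\cap Z|$. Finally, $|U\triangle U'|\le10k$ by Lemma 2.2. ∎

The next step is to match $U$ perfectly. A nearly perfect matching would not suffice, because the prices may be arbitrarily large.

**LEMMA 2.5.** *Let $H'$ be a fixed subgraph obtained from $H$ by removing at most $\gamma\deg v$ edges at each vertex $v$. With $\nu$-probability at least $1-n^{-3}$, the open edges of $H'$ contain two different perfect matchings of $U$.*

*Proof.* For a set $F$ on one side, let $\Gamma(F)$ be the set of vertices, present or not, joined to $F$ by an open edge of $H'$. For a set $Y$ on one side, let $\operatorname{cl}(Y)$ consist of the vertices $v$ on the other side that have at most $\gamma\deg v$ edges of $H'$, open or not, ending outside $Y$. Note that $\operatorname{cl}(\emptyset)=\emptyset$.

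Call a sequence $F=(v_1,\dots,v_k)$ of distinct vertices on one side a *fingerprint* if
$$v_i\notin\operatorname{cl}(\Gamma(\{v_1,\dots,v_{i-1}\}))\quad\text{for every }i.$$
Let $\mathcal G$ be the event that $A$ is $1$-typical and that every fingerprint $F$, of any length $k\ge1$, satisfies:

(i) $|\Gamma(F)|\ge\pi\gamma dk/2$;

(ii) $\Gamma(F)$ and $\operatorname{cl}(\Gamma(F))$ are $k$-typical.

Fix a sequence and expose the edges at its vertices in order. As long as the fingerprint condition holds, the next vertex has more than $\gamma d$ unexposed edges of $H'$ to vertices not yet reached. So the probability that the sequence is a fingerprint violating (i) is at most
$$\Pr\big[\operatorname{Bin}(k\lceil\gamma d\rceil,\pi)<\pi\gamma dk/2\big]\le \exp(-\pi\gamma dk/8)\le n^{-(c+5)k},$$
by the Chernoff bound and (1). Together with Lemma 2.4, this shows that $\mathcal G$ fails with probability at most
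$$2n^{-(c+5)}+\sum_{k\ge1}5n^kn^{-(c+5)k}\le n^{-c-3}.$$
Hence $\nu[\mathcal G]\ge1-n^{-3}$.

Assume $\mathcal G$. Let $m=|E(H)|\ge d^2$ and $u=|U\cap A|=|U\cap B|$. Then $|u-\eta m|\le h$, so $u\ge1$ by (1). We claim that every nonempty $S\subseteq U$ on one side, with $|S|\le(u+1)/2$, satisfies
$$|\Gamma(S)\cap U|>|S|.\tag{2}$$

Suppose that $S$ violates (2). Take a maximal fingerprint $F$ in $S$, of length $k\ge1$, and put $Y=\Gamma(F)$ and $X=\operatorname{cl}(Y)$. By maximality, $S\subseteq X\cup F$. By (i) and (1),
$$\gamma\eta\operatorname{vol}Y\ge\gamma\eta d\cdot\pi\gamma dk/2=kh.\tag{3}$$
By (ii),
$$\eta\operatorname{vol}Y-kh\le|U\cap Y|\le|S|\le|U\cap X|+k\le\eta\operatorname{vol}X+2kh .$$
With (3), this gives $\operatorname{vol}X\ge(1-3\gamma)\operatorname{vol}Y$. Each $v\in X$ has at most $2\gamma\deg v$ edges of $H$ ending outside $Y$, so at least $(1-2\gamma)\operatorname{vol}X$ edges join $X$ to $Y$. Therefore
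$$|\partial(X\cup Y)|\le\operatorname{vol}Y-(1-4\gamma)\operatorname{vol}X\le7\gamma\operatorname{vol}Y .$$

On the other hand,
$$\eta\operatorname{vol}Y-kh\le|S|\le(u+1)/2\le\eta m/2+h,$$
so $m\ge2(1-2\gamma)\operatorname{vol}Y$ by (3). The complement of $X\cup Y$ thus has volume at least $m-\operatorname{vol}Y\ge\frac12\operatorname{vol}Y$. Lemma 2.1 gives $|\partial(X\cup Y)|\ge8\gamma\operatorname{vol}Y$. This contradiction proves (2).

If $U$ had no perfect matching, Hall's theorem would give nonempty subsets of $U\cap A$ and $U\cap B$, of total size $u+1$, with no open edge of $H'$ between them. The smaller one would violate (2). So a perfect matching exists. Applied to singletons, (2) gives each vertex at least two neighbors in $U$. Hence there is an alternating cycle, and a second perfect matching. ∎

**LEMMA 2.6.** *For every admissible $\nu$ and every $0<\delta\le1$, we have $|E_\delta|<\sqrt{K/\delta}$.*

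*Proof.* Suppose not, and take $H$ and $\lambda$ as above. For $e=(a,b)\in H$, define the loss $\ell_e=\max(0,\lambda_a+\lambda_b-w_e)$. Put
$$L=\sum_{e\in H}\ell_e,\qquad \theta_v=\frac1{\gamma\deg v}\sum_{e\in H,\ e\ni v}\ell_e .$$
Let $H'$ consist of the edges $e=(a,b)$ with $\ell_e\le\theta_a+\theta_b$. An edge removed at $v$ has loss greater than $\theta_v$, so at most $\gamma\deg v$ edges are removed there.

On the event of Lemma 2.5, choose a perfect matching $P$ of $U$, using open edges of $H'$, such that $J\cup P\ne M$. Since $J\cup P$ is a matching of $G_\omega$, we have $w(J)+w(P)\le w(M)-\kappa$. Also,
$$\lambda(U)\le w(P)+\ell(P)\le w(P)+\theta(U).$$
The variables $\xi_v$ change any value by at most $\kappa/4$. So the best value is at most $w(M)+\theta(U)-3\kappa/4$.

Another configuration is obtained from $M$ by replacing each edge of $M\cap H$ with positive loss by its endpoints. Its value is at least $w(M)+\ell(M\cap H)-\kappa/4$. Thus, on the event of Lemma 2.5,
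$$\ell(M\cap H)+\kappa/2\le\theta(U).$$

Each edge of $H$ belongs to $M$ on this event with $\nu$-probability at least $\delta-n^{-3}\ge\delta/2$. Since $\theta\ge0$, it follows that $\mathbf E_\nu[\theta(U)]>\delta L/2$. But Lemma 2.3 gives
$$\mathbf E_\nu[\theta(U)]\le\sum_v2\eta\,\theta_v\deg v=\frac{4\eta L}\gamma=\frac{\delta L}2,$$
a contradiction. ∎

**THEOREM 2.1.** *Let $c>0$, and let $n$ be sufficiently large in terms of $c$. Let $G$ be a simple weighted graph on $n$ vertices whose matchings have distinct weights, and let $0<p<1$ and $0<t\le n$. In both the vertex case and the edge case, there is a set $Q\subseteq E$ with*
$$|Q|\le\frac{6K}t=O\!\left(\frac{n^{5/2}\log^{7/2}n}{\pi t}\right)\qquad\text{and}\qquad\Pr[|M\setminus Q|\le t]>1-\frac1{n^c}.$$

*Proof.* For an admissible $\nu$, list the probabilities $\nu[e\in M]$ as $x_1\ge x_2\ge\cdots$. Lemma 2.6 gives
$$x_i\le K/i^2.\tag{4}$$
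Let $j=\lceil2K/t\rceil$. The first $j$ edges miss at most $K/j\le t/2$ edges of $M$ in $\nu$-expectation.

The quantity $\mathbf E_\nu\sum_{e\in M}(1-y_e)$ is affine in $\nu$ and in $y$. The admissible distributions form a polytope, as do the vectors $y\in[0,1]^E$ with $\sum_e y_e\le j$. By the minimax theorem, a single such $y$ makes this quantity at most $t/2$ for all admissible $\nu$.

Let $Q=\{e:y_e\ge1/2\}$. Then $|Q|\le2j\le6K/t$, and $\mathbf E_\nu|M\setminus Q|\le t$ for all admissible $\nu$. If the event $|M\setminus Q|>t$ had probability at least $n^{-c}$, conditioning on it would give an admissible distribution violating this bound. ∎

## 3 Construction of covering sets by sampling

If a guarantee in expectation is enough, $Q$ can be found by the sampling algorithm of [4]:

- Draw $R=\lceil4K/t^2\rceil$ independent random subgraphs, where $K$ is defined with $c=1$.
- Let $Q$ be the union of their maximum-weight matchings.

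**THEOREM 3.1.** *Under the assumptions of Theorem 2.1, this algorithm gives $\mathbf E|Q|\le5K/t$ and $\mathbf E|M\setminus Q|\le t$, where $M$ comes from a further independent sample.*

*Proof.* For $a,b>0$,
$$\sum_{i\ge1}\min(a,b/i^2)\le\int_0^\infty\min(a,b/x^2)\,dx=2\sqrt{ab}.$$
Apply (4) to the original distribution. Since $R\le5K/t^2$,
$$\mathbf E|Q|\le\sum_i\min(1,Rx_i)\le2\sqrt{RK}\le5K/t.$$
Similarly,
$$\mathbf E|M\setminus Q|=\sum_ix_i(1-x_i)^R\le\sum_i\min(1/R,x_i)\le2\sqrt{K/R}\le t.\qquad∎$$

## 4 Lower bounds for bipartite graphs

In this section $0<p<1$ is fixed, and constants may depend on it.

A simple example explains the exponent $3/2$. Take the complete bipartite graph on $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $w(a_i,b_j)=ij$, in the vertex case. By the rearrangement inequality, the unique optimum pairs the present vertices in decreasing order of index. With high probability it has $\Omega(m)$ edges $(a_i,b_j)$ with $i\le m/2$. Each such edge is used with probability $O(1/\sqrt m)$, since the numbers of present vertices above $a_i$ and above $b_j$ must agree. Covering half of these edges therefore requires $\Omega(m^{3/2})$ candidates.

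For smaller $t$, we keep the shift of order $\sqrt n$ and make each endpoint available with probability only about $t/n$. This is done with queues whose arrival and service rates are equal.

Let $g$ and $s$ be positive integers, and put $N=gs$. A *queue* has clients $x_1,\dots,x_{2g}$, servers $y_1,\dots,y_{2g}$, and the edges $(x_i,y_j)$ for $j\le i$. The clients $x_{g+1},\dots,x_{2g}$ are its *terminals*. The graph is built as follows.

- Take $s$ left queues and $s$ right queues.
- Form a left list consisting of $N$ new vertices, called *spacers*, followed by the $N$ left terminals. Form a right list in the same way.
- Join every vertex of the left list to every vertex of the right list. These are the *core* edges. A core edge between two terminals is a *cross* edge.
- Attach a private leaf to every vertex introduced so far.

The graph is bipartite and has $20N$ vertices. The leaves are a familiar device (see [2]) that lets us treat both random models at once.

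Order the edges with the leaf edges first. Next come the edges of each queue, lexicographically by $(i,j)$. Last come the core edges, lexicographically by left and then right position. Give the $k$-th edge weight $2^{-k}$. Then $M$ is the greedy matching of $G_\omega$ in this order.

Call a non-leaf vertex *active* if it is present and its leaf edge is not in $G_\omega$. Vertices are active independently, with probability $\alpha=p(1-p)$ in the vertex case and $\alpha=1-p$ in the edge case. Independently of this, each non-leaf edge is closed with probability $q=1-\pi$. We use the convention $0^0=1$. A client is *free* if it is active and is not matched inside its queue.

**LEMMA 4.1.** *There are constants $C_1,c_1,g_0>0$ such that each terminal is free with probability at most $C_1/\sqrt g$. Moreover, for $g\ge g_0$, a queue has at least $\sqrt g$ free terminals with probability at least $c_1$.*

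*Proof.* Let $X_i$ and $Y_i$ indicate that $x_i$ and $y_i$ are active, and let $F_i$ indicate that $x_i$ is free. Let $Z_i$ be the number of active servers among $y_1,\dots,y_i$ that are not matched to $x_1,\dots,x_i$. Then $Z_0=0$ and
$$Z_i=Z_{i-1}+Y_i-X_i+F_i.\tag{5}$$
Given the past and $X_i,Y_i$, we have $F_i=1$ with probability $X_iq^{Z_{i-1}+Y_i}$. Since $|Z_i-Z_{i-1}|\le1$,
$$\mathbf E[Z_i^2]-\mathbf E[Z_{i-1}^2]\le1+2\mathbf E[Z_{i-1}F_i]\le1+2\max_{z\ge0}zq^z=:C_1^2 .$$
By (5), $\sum_{j\le i}\mathbf E[F_j]=\mathbf E[Z_i]\le C_1\sqrt i$.

A step of the Markov chain $Z_i$ first adds $Y_i$ and then subtracts $0$ or $1$. Two copies that use the same $Y_i$, and move together when they are equal, keep their order. As the chain starts at $0$, the variables $Z_i$ are stochastically increasing. So $\mathbf E[F_i]=\alpha\,\mathbf E[q^{Z_{i-1}+Y_i}]$ is nonincreasing in $i$, and hence $\mathbf E[F_i]\le C_1/\sqrt i$. This proves the first claim.

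By (5), the number of free terminals is at least $\sum_{i=g+1}^{2g}(X_i-Y_i)-Z_g$. With probability at least $1/2$, we have $Z_g\le2C_1\sqrt g$. The sum is independent of $Z_g$. By the central limit theorem, it exceeds $(2C_1+1)\sqrt g$ with probability bounded away from zero for large $g$. ∎

Call the active spacers and free terminals of the left list *rows*, and number them $1,2,\dots$ in list order. Define *columns* from the right list in the same way. In the core, each row in turn takes the first unmatched column to which it has an open edge.

The states of the core edges are independent of which vertices are rows and columns. We may therefore read them from an infinite array of independent bits, indexed by row and column numbers. Let $M_\infty$ be the greedy matching of this array; it matches every row almost surely. Induction on the rows shows that the core part of $M$ is the restriction of $M_\infty$ to the rows and columns that exist.

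**LEMMA 4.2.** *Each cross edge belongs to $M$ with probability $O(1/(g\sqrt N))$.*

*Proof.* Let $(a,b)$ be a cross edge, with $a$ on the left. Its endpoints lie in different queues, so both are free with probability at most $C_1^2/g$.

Condition on an outcome of all queues in which both are free, on the right spacers, and on the array. This determines the column number of $b$, and $M_\infty$ matches at most one row number to it. The row number of $a$ is a known integer plus the number of active left spacers. The latter has distribution $\operatorname{Bin}(N,\alpha)$, which takes each value with probability $O(1/\sqrt N)$. ∎

**LEMMA 4.3.** *For sufficiently large $g$, the matching $M$ has at least $c_1s\sqrt g/4$ cross edges with probability at least $1-12/(c_1\sqrt s)$.*

*Proof.* Let $\Delta_m$ be the number of rows among the first $m$ that $M_\infty$ does not match to one of the first $m$ columns. It is also the number of these columns that are not matched to these rows. Row $i\le m$ finds at least $m-i+1$ of these columns unmatched, so
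$$\mathbf E[\Delta_m]\le\sum_{j\ge1}q^j\le1/\pi.$$

Let $S,S'$ be the numbers of active spacers on the two sides, and let $T,T'$ be the numbers of free terminals. Put $m_1=\max(S,S')$ and $m_2=\min(S+T,S'+T')$.

There are $m_2-\Delta_{m_2}$ edges of $M$ within the first $m_2$ rows and columns. At most $m_1$ of them use one of the first $m_1$ rows, and at most $\Delta_{m_1}$ others use one of the first $m_1$ columns. The rest are cross edges. So $M$ has at least $\min(T,T')-D$ cross edges, where
$$D=|S-S'|+\Delta_{m_1}+\Delta_{m_2}.$$

Since $m_1$ and $m_2$ are independent of the array, $\mathbf E[D]\le\sqrt{N/2}+2/\pi\le\sqrt{gs}$ for large $g$. By Markov's inequality, $D\ge c_1s\sqrt g/4$ with probability at most $4/(c_1\sqrt s)$.

The queues are independent. By Lemma 4.1 and Chebyshev's inequality, except with probability $8/(c_1s)$, each side has at least $c_1s/2$ queues with at least $\sqrt g$ free terminals. In that case $\min(T,T')\ge c_1s\sqrt g/2$. Combining the two estimates proves the lemma. ∎

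**THEOREM 4.1.** *For all fixed $0<p<1$ and $0<\beta<1$, there is $c_0>0$ with the following property. For all sufficiently large $n$ and all $\sqrt n\le t\le c_0n$, there is a simple weighted bipartite graph on $n$ vertices such that, in both the vertex case and the edge case, every set $Q$ with*
$$|Q|\le c_0\,\frac{n^{5/2}}t$$
*satisfies $\Pr[|M\setminus Q|\le t]\le\beta$.*

*Proof.* Choose a small constant $\varepsilon>0$ in terms of $p$ and $\beta$, and then choose $c_0$ small in terms of all three. Let
$$g=\lfloor(\varepsilon n/t)^2\rfloor,\qquad s=\lfloor n/(20g)\rfloor.$$
Since $t\le c_0n$, the value $g$ is large enough for Lemmas 4.1 and 4.3. Since $t\ge\sqrt n$, we have $s\ge\lfloor1/(20\varepsilon^2)\rfloor\ge1$. Hence $n/40\le N\le n/20$. Take the graph above, and add isolated vertices to reach $n$.

We have $s\sqrt g=N/\sqrt g\ge t/(40\varepsilon)$. For small $\varepsilon$, Lemma 4.3 therefore shows that $M$ has at least $2t$ cross edges with probability at least $1-\beta/2$.

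Also $g\ge\frac12(\varepsilon n/t)^2$. By Lemma 4.2, each cross edge belongs to $M$ with probability at most $C_2t^2/n^{5/2}$, where $C_2$ depends only on $p$ and $\varepsilon$. The expected number of cross edges in $M\cap Q$ is thus at most $c_0C_2t$. By Markov's inequality, there are $t$ or more with probability at most $c_0C_2\le\beta/2$.

With probability at least $1-\beta$, more than $t$ cross edges of $M$ lie outside $Q$. ∎

Taking $t=\sqrt n$ answers the question of exact covering.

**COROLLARY 4.1.** *For fixed $0<p<1$, in both cases, there are weighted bipartite graphs on $n$ vertices in which every set containing $M$ with probability bounded away from zero has $\Omega(n^2)$ edges.*

Both theorems also apply to minimum-cost matchings of maximum cardinality, the direct analogue of minimum spanning forests. For the upper bound, subtract the costs from a large constant. For the lower bound, use the costs $-w$ and join one color class to $\lceil2n/p\rceil$ new vertices by edges of cost zero. With probability $1-o(1)$, each present vertex of that class keeps at least $n$ new neighbors. Every matching of the original random subgraph then extends to one of maximum cardinality, so every optimum contains $M$.

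Two gaps remain. The upper and lower bounds differ by a factor $O(\log^{7/2}n)$, and we have not determined the correct dependence on $p$ when it tends to $0$ or $1$.

## References

[1] D. Applegate and W. Cook: Solving large-scale matching problems, in Network Flows and Matching (D. Johnson and C. McGeoch, eds.), AMS 1993.

[2] S. Behnezhad: Stochastic matching with polynomial degree, arXiv:2611.03367 (2026).

[3] S. Behnezhad and M. Derakhshan: Stochastic weighted matching: $(1-\varepsilon)$ approximation, FOCS 2020; arXiv:2004.08703.

[4] S. Behnezhad, A. Farhadi, M. Hajiaghayi and N. Reyhani: Stochastic matching with few queries: new algorithms and tools, SODA 2019.

[5] M. Derakhshan, A. Ghasemi and T. Yu: Settling the query complexity of weighted stochastic matching, arXiv:2612.26918 (2026).

[6] S. Dughmi, Y. H. Kalayci and N. Patel: On sparsification of stochastic packing problems, arXiv:2211.07829 (2022).

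[7] M. X. Goemans and J. Vondrák: Covering minimum spanning trees of random subgraphs, SODA 2004; Random Structures and Algorithms 29 (2006), 257–276.

[8] R. Kannan, S. Vempala and A. Vetta: On clusterings: good, bad and spectral, J. ACM 51 (2004), 497–515.

[9] D. Kleitman and K. Winston: On the number of graphs without 4-cycles, Discrete Mathematics 41 (1982), 167–172.

[10] C. McDiarmid: On the method of bounded differences, in Surveys in Combinatorics, Cambridge University Press 1989, 148–188.

[11] A. A. Sapozhenko: On the number of connected subsets with given cardinality of the boundary in bipartite graphs, Metody Diskret. Analiz. 45 (1987), 42–70.

[12] G. B. Sorkin, A. Steger and R. Zenklusen: A tight bound on the collection of edges in MSTs of induced subgraphs, arXiv:0705.2439 (2007).

[13] J. Vondrák: Shortest-path metric approximation for random subgraphs, Random Structures and Algorithms 30 (2007), 95–104.
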